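\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Zb}{\overline{Z}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Limits of algebraic identifiability]{The limits of algebraic identifiability for partial differential equation models}
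\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The parameters of a model can be estimated only if the observations determine them. For rational evolutionary PDE models, Byrne et al.\ introduced a computable algebraic notion of identifiability and expected it to agree with identifiability from generic power series or analytic solutions. We prove this agreement for complex formal and convergent power series. We then show that it fails for smooth, Gevrey and certain quasianalytic data that are generic in the sense of Baire category. In three space variables, we construct a polynomial model whose field of algebraically identifiable functions is $\CC(\kappa)$, while local observations of a generic smooth solution determine exactly $\kappa$ and $c_1+e^{\kappa}c_2$. For polynomial models with five space variables and one parameter, it is undecidable whether a generic smooth solution determines the parameter on every open observation window.
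\end{abstract}

\maketitle

\section{Introduction}

Partial differential equation (PDE) models in the sciences contain parameters that have to be inferred from observed inputs and outputs. Before estimating them numerically, one asks whether exact observations would determine them. This is the structural identifiability problem.

The question can be made precise in two ways. One can ask that every solution with the same inputs and outputs as a given generic solution have the same value of the parameter. Alternatively, one can ask that the parameter be a rational function of the inputs, the outputs and their derivatives. For ordinary differential equations, the two notions are equivalent \cite[Proposition~3.4]{HOPY}, which justifies the use of algebraic software.

For PDEs, differential elimination was applied to linear reaction--advection--diffusion models in \cite{Browning}. Uniqueness of the equation satisfied by a given solution was studied in \cite{Scholl,Salmaniw}. For linearly parametrized systems with observed state, \cite{Boulle} proves that if one experiment determines the parameters, then almost every experiment does. A general algebraic theory that allows hidden states is due to Byrne, Harrington, Ovchinnikov, Pogudin, Rahkooy and Soto \cite{Byrne}. It concerns models
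\begin{equation}\label{eq:model}
\Sigma=\begin{cases}
\partial_t\bv=\mathbf{F}(\bk,\bv,\bw)/Q(\bk,\bv,\bw),\\
\by=\mathbf{G}(\bk,\bv,\bw)/Q(\bk,\bv,\bw)
\end{cases}
\end{equation}
with states $\bv$, inputs $\bw$, outputs $\by$ and constant parameters $\bk$. Here $\mathbf F,\mathbf G,Q$ are polynomials in $\bk$ and in the derivatives of $\bv,\bw$ with respect to $m$ space variables $x=(x_1,\dots,x_m)$. By \cite[Theorem~1]{Byrne}, the algebraically identifiable functions are generated by the coefficients of the input-output (IO) equations, and so can be computed. In \cite[Remark~1]{Byrne}, the authors expect the two notions of identifiability to be equivalent for PDEs too, perhaps for power series or analytic solutions. They also note that genericity is delicate for smooth solutions.

Our aim is to find how far this equivalence goes. The main results are the following.
\begin{itemize}
\item The equivalence holds for complex formal and convergent power series. It also holds for smooth germs if the observations leave only finitely many degrees of freedom undetermined (Theorem~\ref{thm:analytic}).
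\item It fails for Baire-generic data in $C^\infty$, in Gevrey spaces, and in quasianalytic spaces arbitrarily close to the analytic class. For $m=3$, such data can determine a prescribed exponential polynomial $\sum_jP_j(\kappa,c)e^{\omega_j(\kappa)}$ in the parameters, although only functions of $\kappa$ are algebraically identifiable (Theorem~\ref{thm:exp}).
\item No effective criterion can repair this failure. For $m=5$ and one parameter, it is undecidable whether a generic smooth solution determines the parameter on every open window (Theorem~\ref{thm:machine}). For $m=3$ and several parameters, it is undecidable whether this happens at all parameter values (Corollary~\ref{cor:three}).
\end{itemize}

Our counterexamples involve no boundary conditions, and their Cauchy problems are trivially well posed. The mechanism is Lewy's phenomenon \cite{Lewy}: a linear PDE can be solvable for every analytic right-hand side and nowhere solvable for a generic smooth one. A change of the parameters can go unnoticed only if the hidden states compensate for it, and we make the compensating equation of this kind.

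We use several classical ideas. Theorem~\ref{thm:analytic} adapts the proof of Seidenberg's embedding theorem by Pavlov, Pogudin and Razmyslov \cite{PPR}. Arguments by Baire category and peaked test functions go back to \cite{Lewy} and to H\"ormander \cite[Chapter~VI]{Hormander}, who also showed that the range of an unsolvable first-order operator essentially determines the operator. The range of Lewy's operator was described in \cite{GKS}, and Hermite expansions are a standard tool in this area \cite{Muller}. What we add is that the obstruction to solvability can be made to compute exponentials and to simulate counter machines. This differs from the undecidability of power series solvability \cite{DL}, since our equations always have analytic solutions for analytic data.

We do not settle whether smooth counterexamples exist for $m\leqslant2$, or whether Theorem~\ref{thm:machine} holds for $m<5$.

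Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:results} proves the equivalence and constructs the counterexamples. Section~\ref{sec:alg} treats decidability, and Section~\ref{sec:examples} contains examples.

\section{From differential algebra to solutions}\label{sec:prelim}

Let $R$ be the polynomial ring over $\CC$ in $\bk$, all derivatives of $\bw$ and all spatial derivatives of $\bv$, with $Q$ inverted. The rule $\partial_t\bv=\mathbf F/Q$ makes $R$ a differential domain in which $\bk$ is constant, and $\by=\mathbf G/Q$ is a tuple in $R$. Let $\cF$ be the field of fractions of $R$, and let $\cE=\CC\langle\by,\bw\rangle$ be the subfield generated by all derivatives of $\by$ and $\bw$.

\begin{definition}[Algebraic identifiability, {\cite[Definition~5]{Byrne}}]
A function $h\in\CC(\bk)$ is \emph{algebraically identifiable} if $h\in\cE$.
\end{definition}

\begin{definition}[Solutions and twins]
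Let $\cO$ be the ring of complex formal power series in $(t,x)$, of convergent power series, or of germs at the origin of complex-valued $C^\infty$ functions.
\begin{enumerate}
\item A \emph{solution in $\cO$} is a differential $\CC$-algebra homomorphism $\varphi\colon R\to\cO$. Equivalently, it consists of complex parameter values and tuples $\bv,\bw$ over $\cO$ that satisfy \eqref{eq:model}, with $Q\neq0$ at the origin.
\item A \emph{twin} of $\varphi$ is a solution in $\cO$ with the same inputs and outputs.
\item The solution $\varphi$ \emph{determines} $h\in\CC(\bk)$ if $h$ is defined at $\varphi(\bk)$ and has the same value for every twin at which it is defined.
\end{enumerate}
\end{definition}

The counterexamples use the following spaces of initial data.

\begin{definition}[Ample spaces]
Let $\cX$ be a Fr\'echet space of real functions, continuously embedded in $C^\infty(\RR^m)$. We call $\cX$ \emph{ample} if it contains $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$ for all $\xi\in\ZZ^m$, and each continuous seminorm of these functions is $O(e^{\varepsilon|\xi|})$ for every $\varepsilon>0$. A property holds for \emph{generic} data in $\cX$ if it holds for all tuples outside a countable union of nowhere dense sets.
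\end{definition}

\begin{remark}
The space $C^\infty(\RR^m)$ is ample. For positive numbers $M_j$, consider the Banach space with the norm $\sup_{\alpha,x}|\partial^\alpha u(x)|/M_{|\alpha|}$. If $(M_j/j!)^{1/j}$ is bounded, it consists of analytic functions. If $(M_j/j!)^{1/j}\to\infty$, it is ample, because then $\sup_j|\xi|^j/M_j=O(e^{\varepsilon|\xi|})$. This covers the Gevrey weights $j!^{\sigma}$ with $\sigma>1$, and quasianalytic weights such as $j!\log^j(j+e)$.
\end{remark}

\begin{definition}[Static models and compatible parameters]\label{def:static}
A model \eqref{eq:model} is \emph{static} if it has no inputs, $\mathbf F=0$, $Q=1$, and $\mathbf G$ has rational coefficients. Any real parameter vector and any real smooth initial data on $\RR^m$ define a unique solution.

A real vector $\bk'$ is \emph{compatible} with this solution if, on some nonempty open subset of $\RR^{1+m}$, there is a real smooth solution with parameters $\bk'$ and the same outputs. A function of the parameters is \emph{determined on every window} if it has the same value at all compatible vectors.
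\end{definition}

In Definition~\ref{def:static}, the competing solution is only required to be smooth, even when the data are taken from a smaller space.

\section{Results}\label{sec:results}

\subsection{Identifiability for power series and analytic solutions}

We first prove the expected equivalence.

\begin{theorem}\label{thm:analytic}
Let $\Sigma$ be a model \eqref{eq:model} and $h\in\CC(\bk)$. Assume that either
\begin{itemize}
\item $\cO$ is the ring of formal or of convergent power series, or
\item $\cO$ is the ring of smooth germs, and $\cF$ has finite transcendence degree over $\cE$.
\end{itemize}
Then there is a nonzero $\rho\in R$ such that, for every solution $\varphi$ in $\cO$ with $\varphi(\rho)(0)\neq0$,
\[
\varphi\text{ determines }h\iff h\text{ is algebraically identifiable}.
\]
Moreover, solutions with $\varphi(\rho)(0)\ne0$ exist for every nonzero $\rho\in R$.
\end{theorem}

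\begin{remark}
The condition $\varphi(\rho)(0)\neq0$ is the PDE counterpart of the Zariski genericity in \cite[Definition~2.5]{HOPY}. As there, solutions and twins are complex.
\end{remark}

The proof rests on an extension lemma. Its analogue for maps into differentially closed fields is \cite[Theorem~3.1]{Rosen}. For power series we follow the induction of \cite{PPR}, keeping the base point fixed.

\begin{lemma}\label{lem:extend}
Let $A\subset B$ be differential $\CC$-algebras without zero divisors, with $n$ commuting derivations. Let $B$ be differentially finitely generated over $A$, and let $0\ne b\in B$. Let $\cO$ be the ring of formal power series, convergent power series or smooth germs in $n$ variables. In the last case, assume that $B$ has finite transcendence degree over $A$.

Then there is a nonzero $\rho\in A$ such that each differential $\CC$-algebra homomorphism $\varphi\colon A\to\cO$ with $\varphi(\rho)(0)\ne0$ extends to a differential homomorphism $\psi\colon B\to\cO$ with $\psi(b)(0)\ne0$.
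\end{lemma}

\begin{proof}
\emph{Power series.} We use induction on $n$. The case $n=0$ is \cite[Proposition~5.23]{AM}. The assertion is transitive in towers, so for $n>0$ we may assume that $B$ has one differential generator $z$. If the derivatives of $z$ are algebraically independent over $A$, let $\rho$ be a nonzero coefficient of $b$, and send $z$ to a polynomial with a suitable jet.

Otherwise, choose a nonzero differential polynomial $P$ over $A$ with $P(z)=0$, of least order $l$ and then of least degree. By minimality, the form
\[
\sum_{|\alpha|=l}\frac{\partial P}{\partial(\partial^\alpha z)}(z)\,\xi^\alpha
\]
is nonzero. After a linear change of the derivations and the corresponding change of coordinates, we may therefore assume that
\[
S:=\frac{\partial P}{\partial(\partial_n^lz)}(z)\ne0.
\]
The equation $\partial_n(P(z))=0$ expresses $S\partial_n^{l+1}z$ through derivatives of $z$ of order at most $l$ in $\partial_n$. Hence $z,\partial_nz,\dots,\partial_n^lz$ and $1/S$ generate $B[1/S]$ over $A$ as an algebra with derivations $\partial_1,\dots,\partial_{n-1}$. Take $\rho$ from the induction hypothesis for this extension and $b$.

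Given $\varphi$ with $\varphi(\rho)(0)\neq0$, its restriction to $x_n=0$ extends to a homomorphism $\psi_0$ on $B[1/S]$ that commutes with $\partial_1,\dots,\partial_{n-1}$ and has $\psi_0(b)(0)\ne0$. Then
\[
\psi(f)=\sum_{j\geqslant0}\psi_0(\partial_n^jf)\,\frac{x_n^j}{j!}
\]
is a differential homomorphism into formal power series. It extends $\varphi$, and $\psi(b)(0)\neq0$.

In the convergent case, it remains to show that $\psi(z)$ converges. It satisfies the equation obtained by applying $\varphi$ to the coefficients of $P$. Since $\psi(S)$ is a unit, the implicit function theorem solves this equation for $\partial_n^l\psi(z)$. The Cauchy data $\psi_0(\partial_n^jz)$, $j<l$, converge. By the Cauchy--Kovalevskaya theorem, so does the unique formal solution with these data.

\emph{Smooth germs.} Replace $B$ by $B[1/b]$. The fraction field of $B$ is finitely generated over that of $A$. Indeed, for some $j$ the derivatives of the generators of order $j+1$ are algebraic over those of order at most $j$, and then the derivatives of order at most $j+1$ generate a differential field.

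Choose a transcendence basis $z=(z_1,\dots,z_l)$ and a primitive element $\alpha$ with monic minimal polynomial $P\in A[z][Y]$. For a suitable nonzero $D\in A[z]$, the ring
\[
B'=A[z,1/D][\alpha]\cong A[z,1/D][Y]/(P)
\]
contains the differential generators of $B$, all $\partial_iz_j$, and $1/P'(\alpha)$. It is then closed under the derivations and contains $B$. Let $\rho$ be a nonzero coefficient of $D$.

Given $\varphi$ with $\varphi(\rho)(0)\ne0$, choose $z^0\in\CC^l$ such that the image of $D$ is nonzero at $(0,z^0)$. Choose a root of the image of $P$ at this point. It is simple, because $P'(\alpha)$ is a unit of $B'$. The implicit function theorem thus extends $\varphi$ to a homomorphism $\Psi$ from $B'$ to the germs at $(0,z^0)$ of smooth functions of $(x,z)$ that are holomorphic in $z$. Put
\[
V_i=\frac{\partial}{\partial x_i}+\sum_j\Psi(\partial_iz_j)\frac{\partial}{\partial z_j}.
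\]
The identity $V_i\Psi=\Psi\partial_i$ holds on $A[z]$, and hence on $B'$. Since the $\partial_i$ commute, the system $\partial z/\partial x_i=\Psi(\partial_iz)(x,z)$ satisfies the Frobenius conditions. Substituting its solution with $z(0)=z^0$ into $\Psi$ gives $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Lemma~\ref{lem:extend} for $\CC\subset R$ gives a convergent solution at which any prescribed nonzero element of $R$ is nonzero at the origin. This proves the last assertion for all three rings.

Write $h=h_1/h_2$ in lowest terms. Suppose that $h\in\cE$, so that $h=\alpha/\beta$ for differential polynomials $\alpha,\beta$ in $\by,\bw$ over $\CC$. Take $\rho=\beta h_2$. The identity $\beta h_1=\alpha h_2$ shows that $h$ equals $\varphi(\alpha)(0)/\varphi(\beta)(0)$ for every twin at which it is defined.

Suppose that $h\notin\cE$. Then $h\otimes1-1\otimes h$ is nonzero in $\cF\otimes_{\cE}\cF$. In characteristic zero, this ring is reduced and its minimal primes are differential ideals. Dividing by a minimal prime that avoids this element, we obtain differential embeddings $\iota_1,\iota_2$ of $\cF$ into a domain that agree on $\cE$ and satisfy $\iota_1(h)\neq\iota_2(h)$.

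Apply Lemma~\ref{lem:extend} to $A=\iota_1(R)\cong R$, the ring $B$ generated by $\iota_1(R)$ and $\iota_2(R)$, and
\[
b=\iota_1(h_2)\,\iota_2(h_2)\bigl(\iota_1(h_1)\iota_2(h_2)-\iota_1(h_2)\iota_2(h_1)\bigr).
\]
This is allowed in the smooth case, since the transcendence degree of $B$ over $A$ is at most that of $\cF$ over $\cE$. If $\varphi(\rho)(0)\ne0$ and $\psi$ is the resulting extension, then $\psi\iota_2$ is a twin of $\varphi$ with a different value of $h$.
\end{proof}

\subsection{Identifiability for smooth solutions}

Without the finiteness assumption, what a smooth solution determines need not be described by rational functions at all.

\begin{theorem}\label{thm:exp}
Let $\kappa$ and $c$ be tuples of parameters, and let
\[
\Phi(\kappa,c)=\sum_{j=1}^{l}P_j(\kappa,c)\,e^{\omega_j(\kappa)},
\]
where $P_j$ and $\omega_j$ are polynomials over $\QQ(i)$. One can construct a static model $\Sigma_\Phi$ in three space variables, with parameters $(\kappa,c)$, such that:
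\begin{enumerate}
\item its field of algebraically identifiable functions is $\CC(\kappa)$;
\item for generic initial data in any ample space and all real $(\kappa,c)$, the vectors compatible with the solution are exactly the real vectors $(\kappa,c')$ with $\Phi(\kappa,c')=\Phi(\kappa,c)$.
\end{enumerate}
\end{theorem}

We begin with the common form of our models. Let $d\in\{1,2\}$ and $m=2d+1$. On $\RR^d\times\RR^d\times\RR$, with coordinates $(p,q,s)$, put
\begin{gather*}
X_j=\frac{\partial}{\partial p_j},\qquad Y_j=\frac{\partial}{\partial q_j}+p_j\frac{\partial}{\partial s},\qquad T=\frac{\partial}{\partial s},\\
Z_j=X_j+iY_j,\qquad \Zb_j=X_j-iY_j.
\end{gather*}
Fields with different indices commute. For $d=1$, we drop the index and put $Z'=X+3iY$. All these fields keep their form in the coordinates
\[
\bigl(p-p^0,\ q-q^0,\ s-s^0-p^0\cdot(q-q^0)\bigr),
\]
which we call \emph{centered} at $(p^0,q^0,s^0)$.

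Our models have real states $\ba=(p,q,s)$ and $u$, and a tuple $\bz$ of complex hidden states, each standing for two real states. Let $J=\det(\partial\ba/\partial x)$. Where $J\ne0$, the states $\ba$ are local coordinates, and the chain rule expresses the fields above through the $\partial/\partial x_j$, with denominator $J$.

Let $L$ be a matrix of polynomials of degree at most two in these fields, with coefficients in $\QQ(i)[\kappa]$, and let $\beta$ be a vector over $\QQ(i)[\kappa,c]$. The outputs are
\begin{equation}\label{eq:outputs}
\kappa,\qquad \ba,\qquad u,\qquad \re J^3(L\bz-\beta u),\qquad \im J^3(L\bz-\beta u).
\end{equation}
They are differential polynomials with rational coefficients. Near a point where $J\neq0$, two solutions have the same outputs if and only if they share $\kappa,\ba,u$ and the difference $\bz$ of their hidden states satisfies, in the coordinates $\ba$,
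\begin{equation}\label{eq:twin}
L\bz=\delta U,\qquad\text{where }U=u\circ\ba^{-1},\quad\delta=\beta(\kappa,c')-\beta(\kappa,c).
\end{equation}

To obstruct \eqref{eq:twin}, we use test functions that peak at the origin. For $\frac12\leqslant\theta\leqslant\frac34$, let
\[
H_\theta=is+\frac12\sum_{j}\bigl(q_j^2+\theta\zeta_j^2\bigr),\qquad \zeta_j=p_j-iq_j.
\]
We have $\re H_\theta\geqslant(|p|^2+|q|^2)/8$ and $\im H_\theta=s-\theta\,p\cdot q$. So on each compact set there is $\varepsilon>0$, independent of $\theta$, with
\begin{equation}\label{eq:peak}
|1+H_\theta|\geqslant\exp\bigl(\varepsilon(|p|^2+|q|^2+s^2)\bigr).
\end{equation}
For a smooth germ $f$ at the origin, define the moments
\[
\mu_N^\theta(f)=\int\chi f\,(1+H_\theta)^{-N}\,dp\,dq\,ds,\qquad N=1,2,\dots,
\]
where $\chi$ is a smooth cutoff equal to $1$ near the origin. A sequence is \emph{negligible} if it is $O(e^{-\varepsilon N})$ for some $\varepsilon>0$. By \eqref{eq:peak}, a different choice of $\chi$ changes the moments by a negligible sequence.

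\begin{lemma}\label{lem:moments}
Let $f$ be a smooth germ at the origin.
\begin{enumerate}
\item The sequences $\mu_N^{1/2}(Z_jf)$ are negligible. For $d=1$, so is $\mu_N^{3/4}(Z'f)$.
\item If $d=1$, $\omega\in\CC$ and $\Zb^2f=8i\omega Tf$, then $\mu_N^{3/4}(f)-e^{\omega}\mu_N^{1/2}(f)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
We integrate by parts. All our fields are divergence free. By \eqref{eq:peak}, terms in which $\chi$ is differentiated are negligible, uniformly in $\theta$. Direct computation gives
\[
X_jH_\theta=\theta\zeta_j,\qquad Y_jH_\theta=i(1-\theta)\zeta_j.
\]
Thus $Z_jH_{1/2}=0$ and $Z'H_{3/4}=0$, which proves (1).

For (2), we have $\Zb H_\theta=\zeta$, $\Zb\zeta=0$, $TH_\theta=i$ and $\partial_\theta H_\theta=\zeta^2/2$. Hence
\[
(\Zb^2+8i\omega T)(1+H_\theta)^{-N}=-2N(\partial_\theta-4\omega)(1+H_\theta)^{-N-1}.
\]
The operator on the left is the transpose of $\Zb^2-8i\omega T$. So $(\partial_\theta-4\omega)\mu^\theta_{N+1}(f)$ is negligible, uniformly in $\theta$. Multiply by $e^{-4\omega\theta}$ and integrate from $\frac12$ to $\frac34$.
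\end{proof}

\begin{definition}[Rich data]
A point $x^0\in\RR^m$ is \emph{rich} for $(\ba,u)$ if $J(x^0)\ne0$ and $\mu^{1/2}_N(U)$, computed in the coordinates centered at $\ba(x^0)$, is not negligible. The pair $(\ba,u)$ is \emph{rich} if its rich points are dense.
\end{definition}

\begin{lemma}\label{lem:rich}
A generic pair $(\ba,u)$ in an ample space $\cX$ is rich.
\end{lemma}

\begin{proof}
It suffices to show that each $x^0\in\QQ^m$ is rich for a generic pair. The condition $J(x^0)=0$ defines a nowhere dense set, since $J(x^0)$ is a continuous polynomial in $\ba$ that is nonzero at $\ba=(\sin(x_j-x_j^0))_{j}$.

Let $B_n$ be the closed ball of radius $1/n$ about $x^0$, and let $\chi_n$ be a cutoff supported in its interior and equal to $1$ near $x^0$. If $J(x^0)\ne0$, then for some $n$
\begin{equation}\label{eq:lip}
|\ba(x)-\ba(x')|\geqslant|x-x'|/n\qquad(x,x'\in B_n).
\end{equation}
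For such $\ba$, the moments of $U$ with the cutoff $\chi_n\circ\ba^{-1}$ are
\[
I_N(\ba,u)=\int\chi_n\,u\,|J|\,(1+H_{1/2}\circ\ba)^{-N}dx,
\]
with $H_{1/2}$ centered at $\ba(x^0)$. By \eqref{eq:peak} and \eqref{eq:lip}, $|1+H_{1/2}\circ\ba|\geqslant e^{\varepsilon|x-x^0|^2}$ on $B_n$ for some $\varepsilon>0$. Consequently,
\[
\log(1+H_{1/2}\circ\ba)(x^0+y)=i\xi^0\cdot y+K(y)+O(|y|^3),
\]
where $\xi^0$ is real and $K$ is a quadratic form with positive definite real part. Choose $\xi_N\in\ZZ^m$ with $\xi_N-N\xi^0$ bounded. The substitution $x=x^0+y/\sqrt N$ and dominated convergence give
\begin{equation}\label{eq:wave}
N^{m/2}\bigl|I_N(\ba,e^{i\xi_N\cdot x})\bigr|\longrightarrow\Bigl|J(x^0)\int_{\RR^m}e^{-K(y)}dy\Bigr|\neq0.
\end{equation}

For positive integers $n,\nu$, let $C_{n,\nu}$ be the closed set of pairs satisfying \eqref{eq:lip} and $|I_N(\ba,u)|\leqslant\nu e^{-N/\nu}$ for all $N$. These sets cover the pairs for which $J(x^0)\ne0$ but $x^0$ is not rich. Suppose that $C_{n,\nu}$ has an interior point $(\ba,u_0)$. By linearity, there is a continuous seminorm such that
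\[
|I_N(\ba,u)|\leqslant\|u\|\,e^{-N/\nu}\qquad\text{for all }u\in\cX\text{ and all }N.
\]
Since $\cX$ is ample, taking $u=\cos(\xi_N\cdot x)$ and $u=\sin(\xi_N\cdot x)$ contradicts \eqref{eq:wave}.
\end{proof}

To solve \eqref{eq:twin}, we take the Fourier transform in $(q,s)$, with dual variables $(\eta,\lambda)$, and keep the names of the operators. Then
\[
X_j+ibY_j=\frac{\partial}{\partial p_j}-b(\eta_j+\lambda p_j),\qquad T=i\lambda.
\]
Call a measurable function of $(p,\eta,\lambda)$ \emph{rapidly decreasing} if it is smooth in $p\in[-1,1]^d$ and each of its $p$-derivatives is $O((1+|\eta|+|\lambda|)^{-N})$ for every $N$, uniformly in $p$. The inverse transform of such a function is smooth for $p\in(-1,1)^d$. It is therefore enough to solve the transformed equations in rapidly decreasing functions.

In one variable $p$, for $\lambda>1$ and $b\geqslant1$, put
\[
r=p+\frac\eta\lambda,\qquad\gamma(r)=e^{-\lambda r^2/2},\qquad
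\Lambda_b(F)=\frac{\int_\RR\gamma^bF\,dp}{\int_\RR\gamma^{b+1}\,dp}.
\]
Then $\Lambda_b(\gamma)=1$ and $|\Lambda_b(F)|\leqslant\sqrt2\sup|F|$. The second part of the next lemma is a form of the Szeg\H{o} decomposition used in \cite{GKS}.

\begin{lemma}\label{lem:solve}
\begin{enumerate}
\item[]
\item Let $b\geqslant1$, and let $F$ be bounded and smooth on $\RR$. Suppose that $\lambda\leqslant1$, or that $\lambda>1$ and $\Lambda_b(F)=0$. Then $G'-b(\eta+\lambda p)G=F$ has a solution on $[-1,1]$ with $|G|\leqslant C_b\sup|F|$, where $C_b$ depends only on $b$. It is obtained by integrating $F$ against a kernel measurable in $(\eta,\lambda)$.
\item For $U\in C_c^\infty(\RR^m)$, there are rapidly decreasing functions $G_j$ and $\sigma=\sigma(\eta,\lambda)$, with $\sigma=0$ for $\lambda\leqslant1$, such that
\begin{equation}\label{eq:szego}
\widehat U=\sigma\,\gamma(r_1)\cdots\gamma(r_d)+\sum_jZ_jG_j\qquad\text{for }p\in[-1,1]^d.
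\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\phi(p)=b(\eta p+\lambda p^2/2)$ and
\[
G(p)=\int_{p_*}^pe^{\phi(p)-\phi(p')}F(p')\,dp'.
\]
For $\lambda\leqslant1$, let $p_*$ be the least maximum point on $[-1,1]$ of the concave function $\phi_0=b(\eta p+\min(\lambda,0)p^2/2)$. For $p'$ between $p_*$ and $p$, we have $\phi_0(p)\leqslant\phi_0(p')$. Since $0\leqslant\phi-\phi_0\leqslant b/2$ on $[-1,1]$, the kernel is at most $e^{b/2}$.

For $\lambda>1$, the choices $p_*=-\infty$ and $p_*=+\infty$ give the same $G$, because $\Lambda_b(F)=0$. Use the first when $r\leqslant0$ and the second when $r\geqslant0$. In both cases, the kernel is at most $e^{-b(p-p')^2/2}$.

(2) For $\lambda\leqslant1$, apply (1) with $b=1$ to $\widehat U$ in the variable $p_1$. For $\lambda>1$, apply it to $\widehat U-\Lambda_1(\widehat U)\gamma(r_1)$, with $\Lambda_1$ taken in $p_1$. If $d=2$, repeat this step for $\Lambda_1(\widehat U)$ in the variable $p_2$. The remaining coefficient is $\sigma$.

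Derivatives in the variable of integration are estimated from the differential equation, at the cost of factors polynomial in $(\eta,\lambda)$. Derivatives in the other variable pass under the integral. The derivatives of $\gamma$ are bounded by powers of $\lambda$, and $\widehat U$ is a Schwartz function. So all the resulting functions are rapidly decreasing.
\end{proof}

Finally, for $\tau\in\CC$ and $\lambda>1$, let
\[
W_\tau(r)=\gamma(r)\exp\bigl(\tau r-\tau^2/(4\lambda)\bigr).
\]
Differentiation and a Gaussian integral give
\begin{equation}\label{eq:W}
\begin{gathered}
\Zb W_\tau=\tau W_\tau,\qquad ZW_\tau=-2\lambda\,\partial_\tau W_\tau,\\
\Lambda_1(W_\tau)=1,\qquad\Lambda_3(W_\tau)=e^{-\tau^2/(8\lambda)}.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $d=1$. Take the hidden states $f_1,\dots,f_l,g_0,\dots,g_l$ and the outputs \eqref{eq:outputs}, where the entries of $L\bz-\beta u$ are
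\[
\Zb^2f_j-8i\omega_jTf_j,\qquad f_j-Zg_j-P_ju\qquad(1\leqslant j\leqslant l),\qquad\sum_jf_j-Z'g_0.
\]
With $\delta_j=P_j(\kappa,c')-P_j(\kappa,c)$, system \eqref{eq:twin} becomes
\begin{equation}\label{eq:expsys}
\Zb^2f_j=8i\omega_jTf_j,\qquad f_j-Zg_j=\delta_jU,\qquad\sum_jf_j=Z'g_0.
\end{equation}

We first prove (1). The parameters $\kappa$ are outputs, so they are algebraically identifiable. Consider a convergent solution with $J(0)\ne0$, and any $c'$. In \eqref{eq:expsys}, set $f_j=0$ and $g_0=0$. Each remaining equation $Zg_j=-\delta_jU$, written as a system for the two components of $g_j$, is in Cauchy--Kovalevskaya form with respect to $p$. So there is a convergent twin with parameters $(\kappa,c')$.

If $h\in\CC(\kappa,c)$ depends on $c$, Theorem~\ref{thm:analytic} lets us choose this solution so that $\varphi(\rho)(0)\ne0$ and $h(\varphi(\kappa),\cdot)$ is nonconstant. It does not determine $h$, so $h$ is not algebraically identifiable.

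For (2), we may assume by Lemma~\ref{lem:rich} that $(\ba,u)$ is rich. A compatible vector has the form $(\kappa,c')$, and \eqref{eq:expsys} then has a smooth solution near a rich point. Write $\approx$ for equality up to a negligible sequence. At this point, Lemma~\ref{lem:moments} gives
\[
0\approx\sum_j\mu_N^{3/4}(f_j)\approx\sum_je^{\omega_j}\mu_N^{1/2}(f_j)\approx\Bigl(\sum_j\delta_je^{\omega_j}\Bigr)\mu_N^{1/2}(U).
\]
Hence $\Phi(\kappa,c')-\Phi(\kappa,c)=\sum_j\delta_je^{\omega_j}=0$.

Conversely, suppose that this sum is zero. Take any point with $J\ne0$, center the coordinates there, and cut off $U$ outside a neighborhood. Let $\sigma$ be as in \eqref{eq:szego}. Fix square roots of the numbers $-8\omega_j$, and for $\lambda>1$ set
\[
\tau_j=\sqrt{-8\omega_j}\,\sqrt\lambda,\qquad\widehat f_j=\delta_j\sigma W_{\tau_j}.
\]
Set $\widehat f_j=0$ for $\lambda\leqslant1$. Each $W_{\tau_j}$ is a fixed Schwartz function of $\sqrt\lambda\,r$, so $\widehat f_j$ is rapidly decreasing. By \eqref{eq:W},
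\[
\Zb^2\widehat f_j=-8\omega_j\lambda\widehat f_j=8i\omega_jT\widehat f_j,
\]
and, for $\lambda>1$,
\[
\Lambda_1(\widehat f_j-\delta_j\sigma\gamma)=0,\qquad
\Lambda_3\Bigl(\sum_j\widehat f_j\Bigr)=\sigma\sum_j\delta_je^{\omega_j}=0.
\]
Lemma~\ref{lem:solve}(1) with $b=1$, together with \eqref{eq:szego}, now gives $\widehat g_1,\dots,\widehat g_l$. With $b=3$, it gives $\widehat g_0$. These functions are rapidly decreasing, by the estimates in the proof of Lemma~\ref{lem:solve}(2). Their inverse transforms solve \eqref{eq:expsys} near the chosen point.
\end{proof}

\begin{remark}
The necessity argument applies without change to complex-valued twins and complex $c'$. Rich data are dense, so they meet each condition $\varphi(\rho)(0)\ne0$ for suitable real parameters. Taking $\Phi=c$, we see that the finiteness assumption in Theorem~\ref{thm:analytic} cannot be removed. On the other hand, richness cannot be expressed by a condition on a finite jet, because analytic data realize every jet.
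\end{remark}

\begin{remark}[Random data]
Theorem~\ref{thm:exp}(2) and Theorem~\ref{thm:machine} below also hold almost surely, in the following sense. Fix smooth $\ba$ with $J\ne0$ on a dense set, and let
\[
u=\sum_{\xi\in\ZZ^m}b_\xi\bigl(A_\xi\cos(\xi\cdot x)+A'_\xi\sin(\xi\cdot x)\bigr)
\]
with independent standard normal $A_\xi,A'_\xi$. Assume that $b_\xi>0$ decays faster than every power of $|\xi|$ and that $\log b_\xi=o(|\xi|)$. By \eqref{eq:wave}, the real or imaginary part of $I_N(\ba,u)$ is normal with standard deviation at least $e^{-o(N)}$. So each set $C_{n,\nu}$ has probability zero, and $(\ba,u)$ is almost surely rich.
\end{remark}

\section{Algorithms}\label{sec:alg}

By Theorem~\ref{thm:analytic} and \cite[Theorem~1]{Byrne}, computing the IO-equations decides which parameters are determined by a generic complex analytic solution. We show that no algorithm does the same for smooth solutions.

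A \emph{two-counter machine} has counters $\nu=(\nu_1,\nu_2)\in\ZZ_{\geqslant0}^2$ and instructions labeled $1,\dots,n$. The label $0$ means halting. Each instruction $l$ has one of two forms:
\begin{itemize}
\item[(I)] add $1$ to $\nu_j$ and go to $l'$;
\item[(D)] if $\nu_j>0$, subtract $1$ from it and go to $l'$; otherwise go to $l''$.
\end{itemize}
It is undecidable whether such a machine halts when started at label $1$ with $\nu=0$ \cite[Chapter~14]{Minsky}.

\begin{theorem}\label{thm:machine}
From a two-counter machine $M$, one can compute a static model $\Sigma_M$ in five space variables with one parameter $k$, which is not algebraically identifiable. For generic initial data in any ample space and every real $k$:
\begin{enumerate}
\item if $M$ halts, then $k$ is the only value compatible with the solution;
\item if $M$ does not halt, then every real value is compatible with it.
\end{enumerate}
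Hence it is undecidable whether a generic smooth solution of such a model determines $k$ on every window.
\end{theorem}

\begin{proof}
Let $d=2$. The hidden states are $f_1,\dots,f_n$, a state $g_l$ for each instruction of type (D), and two more states $g^{(1)},g^{(2)}$. Put $f_0=0$ and $\delta=k'-k$. We take the outputs \eqref{eq:outputs} for which \eqref{eq:twin} is the system
\begin{align}
&f_l-\Zb_jf_{l'}=0&&\text{for $l$ of type (I)},\label{eq:I}\\
&\Zb_jf_l-f_{l'}=0,\quad f_l-f_{l''}-Z_jg_l=0&&\text{for $l$ of type (D)},\label{eq:D}\\
&f_1-Z_1g^{(1)}-Z_2g^{(2)}=\delta U.\label{eq:S}
\end{align}
Thus $\beta$ has the entry $k$ in the last row and zeros elsewhere. For analytic data, the Cauchy--Kovalevskaya theorem gives a solution in which only $g^{(1)}$ is nonzero. As in the proof of Theorem~\ref{thm:exp}(1), $k$ is not algebraically identifiable. From now on, assume that $(\ba,u)$ is rich.

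Suppose that $M$ halts and that $k'$ is compatible. Then the system has a smooth solution near a rich point. Let $\mathcal N$ be the space of germs $Z_1g+Z_2g'$ at this point, with $g,g'$ smooth. To a configuration $(l,\nu)$, assign the germ
\[
\Zb_1^{\nu_1}\Zb_2^{\nu_2}f_l.
\]
By \eqref{eq:I} and the first equation of \eqref{eq:D}, this germ is unchanged by a step that increases or decreases a counter. At a step of type (D) with $\nu_j=0$, the operator $\Zb_1^{\nu_1}\Zb_2^{\nu_2}$ commutes with $Z_j$. By the second equation of \eqref{eq:D}, the germ then changes by an element of $\mathcal N$.

The germ is $f_1$ at the start of the run and $0$ at the end. So $f_1\in\mathcal N$, and $\delta U\in\mathcal N$ by \eqref{eq:S}. Lemma~\ref{lem:moments}(1) and richness give $\delta=0$.

Suppose that $M$ does not halt. We solve the system for any $\delta$, near any point with $J\ne0$. As before, center the coordinates, cut off $U$, and take $\sigma$ from \eqref{eq:szego}. For $\lambda>1$, write $W_\tau=\sum_{n\geqslant0}w_n\tau^n$ and put $w_{-1}=0$. By \eqref{eq:W},
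\begin{equation}\label{eq:ladder}
w_0=\gamma,\qquad\Zb w_n=w_{n-1},\qquad Zw_{n-1}=-2\lambda n\,w_n.
\end{equation}
For $|\tau|=2$, we have $|W_\tau|\leqslant\exp(-r^2/2+2|r|+1)\leqslant e^3$. Cauchy's estimate gives $|w_n|\leqslant e^32^{-n}$. Since $\partial/\partial p=(Z+\Zb)/2$, it follows that
\begin{equation}\label{eq:bound}
\Bigl|\frac{\partial^\alpha w_n}{\partial p^\alpha}\Bigr|\leqslant C_\alpha\,\lambda^\alpha(n+1)^\alpha\,2^{-n}.
\end{equation}

Let $\epsilon(l,\nu)=1$ if the run starting from $(l,\nu)$ is infinite, and $\epsilon(l,\nu)=0$ otherwise. This function is unchanged by a step of the machine, and $\epsilon(0,\nu)=0$, $\epsilon(1,0)=1$. Put
\[
\widehat f_l=\delta\sigma\sum_{\nu}\epsilon(l,\nu)\,w_{\nu_1}(r_1)\,w_{\nu_2}(r_2)
\]
for $\lambda>1$, and $\widehat f_l=0$ otherwise. By \eqref{eq:bound}, these functions are rapidly decreasing and can be differentiated term by term.

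Comparing coefficients with the help of \eqref{eq:ladder} proves \eqref{eq:I} and the first equation of \eqref{eq:D}. For $l$ of type (D), the series for $\widehat f_l-\widehat f_{l''}$ contains only terms with $\nu_j>0$. Replacing $w_{\nu_j}$ by $-w_{\nu_j-1}/(2\lambda\nu_j)$ in each term gives a rapidly decreasing $\widehat g_l$ that satisfies the second equation of \eqref{eq:D}.

Finally, $\widehat f_1-\delta\sigma\gamma(r_1)\gamma(r_2)$ contains only terms with $\nu\ne0$. In the same way, the sum of its terms with $\nu_1>0$ is $Z_1$ of a rapidly decreasing function, and the sum of the others is $Z_2$ of one. Together with \eqref{eq:szego}, this solves \eqref{eq:S}.
\end{proof}

The answer in Theorem~\ref{thm:machine} does not depend on the value of $k$, so excluding exceptional parameter values does not help. If all parameter values have to be covered, three space variables suffice. We use the encoding of integers by sines from \cite{Richardson}.

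\begin{corollary}\label{cor:three}
Given a static model in three space variables and one of its parameters $c$, it is undecidable whether, for generic smooth data, $c$ is determined on every window at every real value of the parameters.
\end{corollary}

\begin{proof}
For $D\in\ZZ[\kappa_1,\dots,\kappa_n]$, let
\[
\Psi=D^2+\sin^2\kappa_0+\sum_{j=1}^n\sin^2(\kappa_0\kappa_j)+\bigl(\kappa_{n+1}^2-(\kappa_0-3)(4-\kappa_0)\bigr)^2.
\]
At a real zero of $\Psi$, we have $\kappa_0=\pi$. So $\Psi$ has a real zero if and only if $D$ has an integer zero, which is undecidable \cite{Matiyasevich}. By Theorem~\ref{thm:exp} with $\Phi=c\Psi$, the parameter $c$ is determined on every window exactly when $\Psi(\kappa)\ne0$.
\end{proof}

\section{Examples of identifiability from smooth solutions}\label{sec:examples}

\subsection{Models for which the algebraic test is exact}

\begin{example}[Two competing species, one observed]
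Consider the model of \cite[Example~4]{Byrne}:
\[
\begin{cases}
\partial_tv_1=d_1\partial_x^2v_1+v_1(a_1-b_1v_1-c_1v_2),\\
\partial_tv_2=d_2\partial_x^2v_2+v_2(a_2-b_2v_1-c_2v_2),\\
y=v_1.
\end{cases}
\]
The first equation expresses $v_2$ rationally through the parameters and the derivatives of $y$. So $\cF=\cE(\bk)$ has finite transcendence degree over $\cE$, and Theorem~\ref{thm:analytic} applies to smooth germs. The same is true of every model whose states are all observed.
\end{example}

\subsection{Models for which smooth solutions determine more}

\begin{example}[A parameter missed by the IO-equations]
Write $\{\cdot,\cdot,\cdot\}$ for the Jacobian determinant with respect to $(x_1,x_2,x_3)$. Consider the static model with real states $p,q,s,u,v_1,v_2$, whose outputs are $p,q,s,u$ and
\begin{align*}
y_1&=\{v_1,q,s\}-\{p,v_2,s\}-p\{p,q,v_2\}+ku\{p,q,s\},\\
y_2&=\{v_2,q,s\}+\{p,v_1,s\}+p\{p,q,v_1\}.
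\end{align*}
In the coordinates $(p,q,s)$, the observed function $V=(y_1+iy_2)/J$ equals $Z(v_1+iv_2)+kU$. As in Theorem~\ref{thm:exp}(1), $k$ is not algebraically identifiable.

By Lemma~\ref{lem:moments}, however, $\mu_N^{1/2}(V)-k\mu_N^{1/2}(U)$ is negligible. At a rich point, $\mu_N^{1/2}(U)$ is bounded and not negligible, so $|\mu_N^{1/2}(U)|^{1/N}\to1$ along a subsequence. Along any such subsequence,
\[
k=\lim\frac{\mu_N^{1/2}(V)}{\mu_N^{1/2}(U)}.
\]
This formula uses the outputs at one time and in an arbitrarily small ball.
\end{example}

\begin{example}[A transcendental identifiable combination]
For $\Phi=c_1+e^\kappa c_2$, the model $\Sigma_\Phi$ has $14$ real states. Besides $\kappa,\ba,u$, its outputs are the real and imaginary parts of $J^3$ times
\begin{gather*}
\Zb^2f_1,\qquad\Zb^2f_2-8i\kappa Tf_2,\qquad f_1+f_2-Z'g_0,\\
f_1-Zg_1-c_1u,\qquad f_2-Zg_2-c_2u.
\end{gather*}
For generic smooth data, the compatible parameters form the line on which $\kappa$ and $c_1+e^\kappa c_2$ are fixed. A rational function $h$ that is constant on all these lines satisfies $\partial h/\partial c_2=e^\kappa\,\partial h/\partial c_1$. Since $e^\kappa$ is not rational, $h$ depends on $\kappa$ alone. Thus, although the model is polynomial over $\QQ$, no field of rational functions describes what its generic smooth solutions determine.
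\end{example}

\end{document}
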